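# ORTHANT FORMULAS FOR LARGE DEVIATIONS IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

Sievers (1975) showed, under regularity conditions in a fixed dimension $k$, that an event has the same exponential rate as the best orthant with vertex in the event. We determine how fast $k$ may grow with $n$ when the event is a lower set and the coordinates are the $k$ partial sums of i.i.d. real random variables. At positive finite rates, the formula holds for all step distributions and all lower sets if and only if $\log k=o(n)$. If $(1/n)\log k\to c$ and the best orthant has rate $a\in(0,\infty)$, the least possible rate of the event is $(\sqrt a-\sqrt c)_+^2$, and a single step distribution attains it. The main tool is a sharp inequality: for continuous steps, the joint distribution function of the partial sums, evaluated at the sums themselves, is smaller in convex order than a product of running maxima of uniform variables. For lower sets of order statistics from a continuous population, the formula holds for every $k\le n$. At $k=n$ and a fixed positive rate, its worst error in the logarithm of the probability has exact order $n^{1/2}$.

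*AMS subject classifications.* Primary 60F10; Secondary 60G50, 60E15, 62G30.
*Key words and phrases.* Large deviations, orthants, random walks, convex order, order statistics.

## 1. Notation and main results.

For $\mathbf x\in R^k$ put $Q(\mathbf x)=\{\mathbf y: y_j\le x_j,\ j=1,\dots,k\}$. Given a random vector $\mathbf S$ in $R^k$ and a nonempty Borel set $A$, write
$$\Phi(\mathbf x)=P(\mathbf S\in Q(\mathbf x)),\qquad q(A)=\sup\{\Phi(\mathbf x):\mathbf x\in A\}.$$
Call $A$ a *lower set* if $Q(\mathbf x)\subset A$ whenever $\mathbf x\in A$. For such a set $q(A)\le P(\mathbf S\in A)$. Upper sets and upper orthants are covered by a change of sign.

Suppose that all these objects depend on $n$. Our subject is the formula
$$\lim (1/n)\log P(\mathbf S^{(n)}\in A_n)=\lim (1/n)\log q_n(A_n).\tag{1.1}$$
Theorems 1.1 and 1.2 of Sievers (1975) establish a formula of this kind, using orthants of all orientations, for a fixed set in a fixed dimension and under conditions on the limiting orthant rates. He suggests that they should extend beyond $R^k$. We ask how large $k=k_n$ can be. Since the space now changes with $n$, the supremum in (1.1) is taken before the limit, whereas Sievers takes it afterwards.

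Some structure is needed. If $\mathbf S=(X,-X)$ with $X$ continuous and $A=\{x_1+x_2\le0\}$, then $P(\mathbf S\in A)=1$ and $q(A)=0$. For independent continuous coordinates, $-\log\Phi(\mathbf S)$ is a gamma variable with shape $k$, and the answer is easily seen to be $k_n=o(n)$. For partial sums the answer is exponentially larger.

In Sections 1 and 2, $X_1,\dots,X_k$ are i.i.d. with an arbitrary distribution function $F$, $S_j=X_1+\dots+X_j$, and $\mathbf S=(S_1,\dots,S_k)$. With $U_1,U_2,\dots$ independent and uniform on $(0,1)$, define
$$M_j=\max(U_1,\dots,U_j),\qquad Z_k=M_1M_2\cdots M_k,\qquad H_k(t)=P(Z_k\le t).$$
Let $h_k=\sum_{j\le k}1/j$, and let $N_k$ be the number of cycles of a uniform random permutation of $k$ objects. By Lemma 2.3 below,
$$H_k(e^{-L})=e^{-L}\sum_{j=0}^{k-1}P(N_k>j)\,L^j/j!,\qquad L\ge0.$$

**THEOREM 1.1.** *For every $k$, every $F$ and every continuous, convex, nonincreasing $\varphi$ on $[0,1]$,*
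$$E\varphi(\Phi(\mathbf S))\le E\varphi(Z_k).\tag{1.2}$$
*If $F$ is continuous, $\varphi$ need not be monotone. For each continuous convex $\varphi$, the right side is the supremum of the left side over continuous $F$.*

This determines, within a factor of two, how large a set can be when all the orthants with vertex in it are small.

**THEOREM 1.2.** *For $0<t<1$ let $K_k(t)$ be the supremum of $P(\mathbf S\in A)$ over all $F$ and all Borel sets $A$ with $q(A)\le t$. Then*
$$H_k(t)\le K_k(t)\le 2H_k(t),\tag{1.3}$$
*and the first inequality holds even if only lower sets and bounded steps are admitted. Moreover, $q(A)\le e^{-L}$ with $L>0$ implies*
$$P(\mathbf S\in A)\le 2\exp\{-(\sqrt L-\sqrt{h_k})_+^2\}.\tag{1.4}$$

**THEOREM 1.3.** *Suppose $(1/n)\log k_n\to c\in[0,\infty]$ and $0<a<\infty$. Let $\mathbf S^{(n)}$ consist of $k_n$ partial sums with step distribution $F_n$.*

(i) *If the $A_n$ are Borel lower sets with $(1/n)\log q_n(A_n)\to-a$, then every limit point of $(1/n)\log P(\mathbf S^{(n)}\in A_n)$ lies between $-a$ and $-(\sqrt a-\sqrt c)_+^2$.*

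(ii) *If $F_n(x)=\exp(-1/\log x)$, $x>1$, for all $n$, then the lower sets $A_n=\{\Phi_n\le e^{-an}\}$ satisfy $q_n(A_n)=e^{-an}$ and*
$$\lim(1/n)\log P(\mathbf S^{(n)}\in A_n)=-(\sqrt a-\sqrt c)_+^2 .$$

The proof applies equally along subsequences, which gives the following.

**COROLLARY 1.1.** *Formula* (1.1) *holds for all $F_n$, and all Borel lower sets for which its right side exists in $(-\infty,0)$, if and only if $\log k_n=o(n)$.*

Order statistics, the second example treated by Sievers, are taken up in Section 3.

Later work on recovering rates from simple sets, such as Kupper and Zapata (2023) on ordered spaces and Borovkov (2026) on the local principle, is asymptotic and set in a fixed space. The inequalities above hold for each $k$, with no moment condition and no regularity of $A$.

The law of $\Phi(\mathbf S)$ is known as the Kendall distribution of $\mathbf S$; see Genest and Rivest (2001). Two earlier results on it for partial sums are the closest to ours. Sparre Andersen's (1954) theorem, applied to the difference of two independent copies of the walk, gives $E\Phi(\mathbf S)=\binom{2k}{k}4^{-k}$ for continuous $F$. This is the case of (1.2) in which $\varphi$ is linear. Mallein and Miłoś (2018) proved that the conditional probability for one walk to stay above another typically decays as a power of $k$, when the steps have exponential moments. Theorem 1.1 controls the whole distribution of $\Phi(\mathbf S)$ for every $F$, and in Section 4 it gives an explicit upper bound on their exponent.

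## 2. Proof of theorems.

Let $\mathcal W$ be the set of the $k!$ orderings, or *words*, $w=(w_1,\dots,w_k)$ of $\{1,\dots,k\}$. The sets $\{w_1,\dots,w_j\}$, $1\le j\le k$, are the *initial sets* of $w$. Let $\mathcal P$ be the set of permutations of $\{1,\dots,k\}$, viewed as collections of cycles. We use the same letter for a cycle and for its set of elements. For $\mathbf y\in R^k$ put $y(B)=\sum_{i\in B}y_i$.

The first lemma is the main step. Its proof combines the straightening argument of the Poincaré–Birkhoff–Witt theorem (see Reutenauer (1993)) with the greedy choice of a basis used in algebraic shifting (see Kalai (2002)).

**LEMMA 2.1.** *One can assign to each $\Sigma\subset\mathcal W$ a set $\Pi(\Sigma)\subset\mathcal P$ in such a way that*

(i) $|\Pi(\Sigma)|=|\Sigma|$,

(ii) $\Sigma'\subset\Sigma$ *implies* $\Pi(\Sigma')\subset\Pi(\Sigma)$, *and*

(iii) *each cycle of each $\pi\in\Pi(\Sigma)$ is an initial set of some word in $\Sigma$.*

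PROOF. Consider real polynomials in noncommuting variables $e_1,\dots,e_k$, and write $[u,v]=uv-vu$. Identify a word $w$ with $e_{w_1}\cdots e_{w_k}$, and let $V$ be the vector space with basis $\mathcal W$. For a cycle $\gamma=(i_1\cdots i_r)$, written with its least element first, put
$$\ell_\gamma=[\cdots[[e_{i_1},e_{i_2}],e_{i_3}],\dots,e_{i_r}],$$
with $\ell_{(i)}=e_i$. This is a linear combination of orderings of the set $\gamma$.

We claim that for disjoint cycles $\gamma$ and $\delta$, the bracket $[\ell_\gamma,\ell_\delta]$ is a linear combination of elements $\ell_\varepsilon$, where $\varepsilon$ is a cycle on $\gamma\cup\delta$. By antisymmetry we may suppose that the least element of $\gamma\cup\delta$ lies in $\gamma$. If $\delta$ has length one, the claim is the definition. Otherwise $\ell_\delta=[\ell_{\delta'},e_i]$ for a shorter cycle $\delta'$, and the claim follows by induction on the length of $\delta$ from the Jacobi identity
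$$[\ell_\gamma,[\ell_{\delta'},e_i]]=[[\ell_\gamma,\ell_{\delta'}],e_i]-[[\ell_\gamma,e_i],\ell_{\delta'}].$$

Let $V_r$ be spanned by the products $\ell_{\gamma_1}\cdots\ell_{\gamma_s}$, $s\le r$, where $\gamma_1,\dots,\gamma_s$ are the cycles of a permutation taken in any order. Thus $V_0=\{0\}$ and $V_k=V$. By the claim, interchanging two adjacent factors in a product of $r$ factors changes it by an element of $V_{r-1}$. The same is then true of any reordering. Choose one such product $v_\pi$ for each $\pi\in\mathcal P$. By induction on $r$, the $v_\pi$ for which $\pi$ has at most $r$ cycles span $V_r$.

List $\mathcal P$ once and for all in order of nondecreasing number of cycles. Let $p_\Sigma$ be the coordinate projection of $V$ onto the span of $\Sigma$. Define $\Pi(\Sigma)$ as the set of $\pi$ for which $p_\Sigma v_\pi$ is not in the span of the vectors $p_\Sigma v_{\pi'}$ with $\pi'$ earlier in the list.

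The selected vectors form a basis of the range of $p_\Sigma$, which gives (i). A linear relation among the $p_\Sigma v_\pi$ remains true after applying $p_{\Sigma'}$, which gives (ii). Finally, suppose that $\pi$ has $r$ cycles and that one of them, $\gamma$, is not an initial set of any word in $\Sigma$. Reorder $v_\pi$ so that $\ell_\gamma$ comes first. The result is a combination of words having $\gamma$ as an initial set, so $p_\Sigma$ annihilates it. Hence $p_\Sigma v_\pi\in p_\Sigma V_{r-1}$ and $\pi\notin\Pi(\Sigma)$. This gives (iii). ∎

For $\mathbf y\in R^k$ let $\mathcal W(\mathbf y)$ be the set of words with $y(B)\le0$ for every initial set $B$. Let $\mathcal P(\mathbf y)$ be the set of permutations with $y(\gamma)\le0$ for every cycle $\gamma$. The next lemma is contained in Spitzer (1956), and the one after it rests on the classical correspondence between records and cycles. We include their short proofs.

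**LEMMA 2.2.** $|\mathcal W(\mathbf y)|=|\mathcal P(\mathbf y)|$.

PROOF. Subtract from $\mathbf y$ a small generic vector with positive entries. Neither set changes, and distinct nonempty sets $B$ now have distinct means $y(B)/|B|$. Each cycle has exactly one rotation whose partial sums lie below their chord. Concatenate these rotations in order of decreasing mean. The cycles can be recovered as the faces of the least concave majorant of the resulting path, so this map is a bijection from $\mathcal P$ to $\mathcal W$. The path is nonpositive exactly when all faces have nonpositive slope. ∎

**LEMMA 2.3.** *Let $\pi$ be uniform on $\mathcal P$ and, given $\pi$, attach independent standard exponential variables $\xi_\gamma$ to its cycles. For Borel $g\ge0$, the sums*
$$\sum_{j\le k} g(-\log M_j)\qquad\text{and}\qquad\sum_{\gamma\in\pi}|\gamma|\,g(\xi_\gamma/|\gamma|)$$
*have the same distribution. In particular, $Z_k$ is distributed as a product of $N_k$ independent uniform variables, independent of $N_k$.*

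PROOF. Take $\pi$ independent of the $U_i$. Begin each cycle at the index of its largest $U_i$, and concatenate the cycles in increasing order of these maxima to get a word $w$. Given the $U_i$ this is a bijection, inverted by cutting before each record. So $U_{w_1},\dots,U_{w_k}$ are again independent and uniform. Their running maximum equals $\max_{i\in\gamma}U_i$ throughout the cycle $\gamma$. Put $\xi_\gamma=-|\gamma|\log\max_{i\in\gamma}U_i$. ∎

We shall also use the standard formula
$$E\theta^{N_k}=\prod_{j\le k}\Big(1+\frac{\theta-1}{j}\Big)=\frac{\Gamma(k+\theta)}{\Gamma(\theta)\,k!},\qquad\theta>0.\tag{2.1}$$

PROOF OF THEOREM 1.1. By parts (ii) and (iii) of Lemma 2.1, $\Pi(\Sigma\cap\mathcal W(\mathbf y))\subset\Pi(\Sigma)\cap\mathcal P(\mathbf y)$. Therefore, by part (i),
$$|\Sigma\cap\mathcal W(\mathbf y)|\le|\Pi(\Sigma)\cap\mathcal P(\mathbf y)|\qquad\text{for all }\Sigma\text{ and }\mathbf y.\tag{2.2}$$
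The essential point is that $\Pi(\Sigma)$ does not depend on $\mathbf y$.

Fix $\mathbf x\in R^k$ and take $y_i=X_i'-x_i$, with the $X'_i$ i.i.d. from $F$. Put
$$a_w=P(w\in\mathcal W(\mathbf y))=\Phi(x_{w_1},\,x_{w_1}+x_{w_2},\,\dots,\,x_{w_1}+\dots+x_{w_k}),$$
$$b_\pi=P(\pi\in\mathcal P(\mathbf y))=\prod_{\gamma\in\pi}F^{*|\gamma|}(x(\gamma)).$$
Taking expectations in (2.2) gives $\sum_{w\in\Sigma}a_w\le\sum_{\pi\in\Pi(\Sigma)}b_\pi$. Hence, for each $r$, the sum of the $r$ largest $a_w$ is at most the sum of the $r$ largest $b_\pi$. By Lemma 2.2 the two totals are equal. Thus $(b_\pi)$ majorizes $(a_w)$, and the Hardy–Littlewood–Pólya inequality gives
$$\sum_{w\in\mathcal W}\varphi(a_w)\le\sum_{\pi\in\mathcal P}\varphi(b_\pi)\tag{2.3}$$
for every continuous convex $\varphi$.

Now substitute $\mathbf x=(X_1,\dots,X_k)$, take expectations and divide by $k!$. Each $a_w$ has the distribution of $\Phi(\mathbf S)$. For fixed $\pi$ the factors of $b_\pi$ are independent. They are uniform if $F$ is continuous, and are stochastically at least as large as uniform variables in general. With Lemma 2.3 this proves (1.2) in both cases.

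For sharpness, note first that positive steps always give
$$\Phi(\mathbf x)\le\prod_{j\le k}F(x_j).\tag{2.4}$$
Take $X_j=U_j^r$, so that $M_j^r\le S_j\le kM_j^r$. If $X_j'\le M_j^r/k$ for all $j$, then $X_1'+\dots+X_j'\le S_j$ for all $j$. This observation and (2.4) yield
$$k^{-k/r}Z_k\le\Phi(\mathbf S)\le k^{k/r}Z_k .\tag{2.5}$$
Let $r\to\infty$. ∎

PROOF OF THEOREM 1.2. By Lemma 2.3, $Z_k$ is distributed as $UZ'$ with $U$ uniform and independent of $Z'>0$. So $H_k(u)=E\min(1,u/Z')$ is continuous and concave on $[0,\infty)$. If $q(A)\le t$, then (1.2) with $\varphi(u)=(2-u/t)_+$ and Jensen's inequality give
$$P(\mathbf S\in A)\le P(\Phi(\mathbf S)\le t)\le E(2-Z_k/t)_+=t^{-1}\int_0^{2t}H_k(u)\,du\le2H_k(t).$$
For the steps used in (2.5), the lower set $\{\Phi\le t\}$ has probability at least $H_k(k^{-k/r}t)$. Letting $r\to\infty$ completes (1.3).

For $\theta\ge1$, Lemma 2.3 and (2.1) give $EZ_k^{-(1-1/\theta)}=E\theta^{N_k}\le e^{(\theta-1)h_k}$. Hence
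$$H_k(e^{-L})\le\exp\{-L+L/\theta+(\theta-1)h_k\}.$$
The choice $\theta=\max(1,\sqrt{L/h_k})$ gives (1.4). ∎

PROOF OF THEOREM 1.3. Part (i) follows from $q_n(A_n)\le P(\mathbf S^{(n)}\in A_n)$, inequality (1.4), and $h_{k_n}/n\to c$.

In part (ii), $\Phi_n$ is continuous and takes every value in $(0,1)$, so $q_n(A_n)=e^{-an}$. In view of (i), only a lower bound is needed, and only for $c>0$. Suppose first that $c<\infty$, and drop the index $n$ from $k$, $\Phi$ and $\mathbf S$.

Put $U_j=F(X_j)$ and $\mu_j=-\log M_j$. Then $S_j\le k\exp(1/\mu_j)$, and (2.4) gives
$$-\log\Phi(\mathbf S)\ge\sum_{j\le k}\frac1{\log S_j}\ge\sum_{j\le k}\frac{\mu_j}{1+\mu_j\log k}.$$
By Lemma 2.3 the last sum has the distribution of the left side of
$$\sum_{\gamma\in\pi}\frac{\xi_\gamma}{1+\xi_\gamma(\log k)/|\gamma|}\ \ge\ g_n\Big(\sum_{|\gamma|>n^3}\xi_\gamma\Big),\qquad g_n(s)=\frac{s}{1+sn^{-3}\log k}.\tag{2.6}$$
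The inequality holds because the term of a cycle longer than $n^3$ is at least $g_n(\xi_\gamma)$, and $g_n$ is subadditive.

Fix $b>\max(a,c)$ and put $\rho=\sqrt{bc}>c$. The function $g_n$ is increasing, and $g_n(bn)\ge an$ for large $n$. Let $N'$ count the cycles longer than $n^3$, and let $G_r$ be a gamma variable with shape $r$. For large $n$,
$$P(\mathbf S\in A_n)\ge P(N'\ge\rho n)\,P(G_{\lceil\rho n\rceil}\ge bn).\tag{2.7}$$

By (2.1), $(1/n)\log E\theta^{N_k}\to c(\theta-1)$ for all $\theta>0$. The Gärtner–Ellis theorem (Dembo and Zeitouni (1998), Theorem 2.3.6) therefore gives
$$(1/n)\log P(N_k\ge un)\to-u\log(u/c)+u-c,\qquad u>c.$$
The expected number of ordered $r$-tuples of distinct cycles with lengths $l_1,\dots,l_r$ is at most $1/(l_1\cdots l_r)$. Hence
$$P(N_k-N'\ge r)\le (h_{n^3})^r/r!.\tag{2.8}$$
For $r=\lceil\varepsilon n\rceil$ this tends to zero faster than any exponential in $n$. Taking $u=\rho+\varepsilon$ and letting $\varepsilon\downarrow0$, we obtain
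$$\liminf(1/n)\log P(N'\ge\rho n)\ge-\rho\log(\rho/c)+\rho-c .$$
Also $P(G_r\ge s)\ge e^{-s}s^{r-1}/(r-1)!$, so
$$\liminf(1/n)\log P(G_{\lceil\rho n\rceil}\ge bn)\ge\rho\log(b/\rho)+\rho-b .$$
Since $b/\rho=\rho/c$, the two bounds add to $-(\sqrt b-\sqrt c)^2$. Insert them in (2.7) and let $b\downarrow\max(a,c)$.

If $c=\infty$, discard all but the first $\lfloor e^{an}\rfloor$ coordinates. This can only increase $\Phi(\mathbf S)$, so the case $c=a$ shows that the limit is $0$. ∎

## 3. Order statistic results.

Let $Y_1\le\dots\le Y_n$ be the order statistics of a sample from a continuous distribution function $F$. Example (b) of Sievers (1975) treats a fixed number of them. The theorems of Groeneboom, Oosterhoff and Ruymgaart (1979) cover suitably regular functionals of all $n$, with an error $o(n)$ in the logarithm. The next theorem needs no regularity of the event and finds the exact order of the worst error in the orthant formula. We do not determine the best constant. Below, $C$ denotes an absolute constant which may change from line to line.

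**THEOREM 3.1.** (i) *Let $\mathbf Y$ consist of any $k\le n$ of the order statistics, and let $q$ refer to $\mathbf Y$. If $A$ is a Borel set with $q(A)\le e^{-L}$, $L\ge0$, then*
$$P(\mathbf Y\in A)\le\exp\{-L+C(n+L)/\sqrt n\}.\tag{3.1}$$

(ii) *For $k=n$ and each $a>0$ there are lower sets $A_n$ with $(1/n)\log q_n(A_n)\to-a$ and*
$$\log P(\mathbf Y\in A_n)-\log q_n(A_n)\ge2\sqrt{an}-O(\log n).$$

Put $m=n+1$ and $D=\{\mathbf x\in(0,\infty)^m:\sum x_j=m\}$. The points $F(Y_j)$ cut $[0,1]$ into $m$ spacings. Multiplied by $m$, these form a vector $\mathbf X$ which is uniform on $D$. For $\mathbf x\in D$ define
$$\Psi(\mathbf x)=P(X_1+\dots+X_j\le x_1+\dots+x_j\text{ for all }j),$$
$$I(\mathbf x)=-\sum\log x_j\ge0,\qquad B(\mathbf x)=(I(\mathbf x)+m)/\sqrt m\ge\sqrt m .$$
Here $-I/m$ is the function $g$ of Sievers' (4.1) with $p_j=j/m$. Let $\hat{\mathbf x}\in D$ be the vector of increments of the greatest convex minorant of the partial sums of $\mathbf x$, started at $0$. It is nondecreasing, it has the same sum as $\mathbf x$ over each maximal block on which it is constant, and $\Psi(\hat{\mathbf x})\le\Psi(\mathbf x)$.

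Both lemmas below use the grid $s_i=i|i|/\sqrt m$, where $i$ is an integer. Given $\mathbf x\in D$, define $i_j$ by $s_{i_j}\le\log x_j<s_{i_j+1}$, and put
$$p_j=\min(|i_j|,|i_j+1|),\qquad\eta_j=s_{i_j+1}-s_{i_j}=(2p_j+1)/\sqrt m .$$
We have $p_j^2\le\sqrt m\,|\log x_j|$. Also $\sum|\log x_j|\le I(\mathbf x)+m$, because $\log x\le x/2$. It follows that
$$\sum p_j^2/m\le B(\mathbf x),\qquad\sum\eta_j^2\le10B(\mathbf x).\tag{3.2}$$

**LEMMA 3.1.** $E\exp\{(1-9/\sqrt m)\,I(\hat{\mathbf X})\}\le e^{C\sqrt m}$.

PROOF. For a nondecreasing integer sequence $\nu=(\nu_1,\dots,\nu_m)$ put
$$\lambda_j=\exp(-s_{\nu_j}),\qquad T_\nu(\mathbf x)=\sum(1+\log\lambda_j-\lambda_jx_j),\qquad \omega(\nu)=\sum\nu_j^2/m .$$
Let $z=\sum\lambda_jX_j/m$. Integrating $\exp(-\sum\lambda_jy_j)$ over $(0,\infty)^m$ along rays shows that $Ez^{-m}=\prod\lambda_j^{-1}$. Since $e^{1-z}\le1/z$, we get $E\exp T_\nu(\mathbf X)\le1$. A sequence $\nu$ is determined by the multiplicities of its nonzero values, so
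$$E\sum_\nu e^{T_\nu(\mathbf X)-\omega(\nu)}\le\prod_{i\ne0}(1-e^{-i^2/m})^{-1}\le\exp\Big\{-2\sqrt m\int_0^\infty\log(1-e^{-u^2})\,du\Big\}\le e^{C\sqrt m}.\tag{3.3}$$

Now form $i_j,p_j,\eta_j$ from $\hat{\mathbf X}$ and choose $\nu_j=i_j+1$. Then $\lambda_j$ is constant on the blocks of $\hat{\mathbf X}$, and $\lambda_j\hat X_j=e^{-\delta_j}$ with $0\le\delta_j\le\eta_j$. By (3.2),
$$T_\nu(\mathbf X)=T_\nu(\hat{\mathbf X})=I(\hat{\mathbf X})-\sum(e^{-\delta_j}-1+\delta_j)\ge I(\hat{\mathbf X})-5B(\hat{\mathbf X}),$$
and $\omega(\nu)\le\sum(2p_j^2+2)/m\le4B(\hat{\mathbf X})$. So the sum in (3.3) is at least $\exp\{I(\hat{\mathbf X})-9B(\hat{\mathbf X})\}$, which proves the lemma. ∎

**LEMMA 3.2.** *If $\mathbf x\in D$ is nondecreasing, then $\log\Psi(\mathbf x)\ge-I(\mathbf x)-CB(\mathbf x)$.*

PROOF. We first replace $\mathbf x$ by a vector with few distinct values. The classes $J_i=\{j:i_j=i\}$ are intervals of indices. Within $J_i$, replace the $x_j$ by nondecreasing numbers $y_j\in[e^{s_i},e^{s_{i+1}}]$ with the same sum, all but at most one being endpoints of this interval. Among sequences in the interval with the given sum, this one minimizes every partial sum. Hence $\Psi(\mathbf x)\ge\Psi(\mathbf y)$.

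Let $f$ be the affine function which agrees with $-\log$ at the two endpoints. Convexity gives $-\log y_j\le f(y_j)$. Hoeffding's (1963) lemma, that $\log Ee^\xi\le E\xi+\eta^2/8$ when $\xi$ lies in an interval of length $\eta$, gives $f(x_j)\le-\log x_j+\eta_j^2/8$. The sums of $f(y_j)$ and $f(x_j)$ over the class agree. So by (3.2),
$$I(\mathbf y)\le I(\mathbf x)+2B(\mathbf x).\tag{3.4}$$

Split each class into at most three blocks on which $\mathbf y$ is constant. Let these blocks, in order, have lengths $d_1,\dots,d_R$ and values $z_1,\dots,z_R$. Each value $p$ of $p_j$ corresponds to at most two classes. For a nonempty class $J$ with $p\ge1$,
$$1+\log|J|\le|J|p^2/m+\log(m/p^2).$$
Moreover $\sum_{1\le p\le\sqrt m}\log(m/p^2)\le2\sqrt m$, and a nonempty class with $p=0$ has $1+\log|J|\le1+\log m$. With (3.2) we conclude that
$$\sum_{t\le R}(1+\log d_t)\le CB(\mathbf x).\tag{3.5}$$

It remains to estimate $\Psi(\mathbf y)$. The sums $W_1,\dots,W_R$ of $\mathbf X$ over the blocks have the Dirichlet density
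$$\frac{m!}{m^m}\prod_{t\le R}\frac{W_t^{d_t-1}}{(d_t-1)!}$$
in their first $R-1$ coordinates. Restrict them by
$$W_1+\dots+W_t=d_1z_1+\dots+d_tz_t-\varepsilon_t,\qquad0\le\varepsilon_t\le z_t/2,\quad t<R.$$
On this region $W_t\ge(d_t-\frac12)z_t$, and so $W_t^{d_t-1}\ge\frac12(d_tz_t)^{d_t-1}$, for all $t\le R$.

Given the $W_t$, the blocks are independent and each is exchangeable. At least one rotation of a block keeps its partial sums on or below their chord. So with conditional probability at least $\prod1/d_t$ every block has this property, and then no partial sum of $\mathbf X$ exceeds that of $\mathbf y$. Thus
$$\Psi(\mathbf y)\ge\frac{m!}{m^m}\prod_{t\le R}\frac{(d_tz_t)^{d_t-1}}{2\,d_t!}\prod_{t<R}\frac{z_t}2\ \ge\ \frac{e^{-I(\mathbf y)}}{m}\prod_{t\le R}\frac1{4e\,d_t^{3/2}},$$
where we used $m!\ge m^me^{-m}$, $d!\le e\,d^{d+1/2}e^{-d}$ and $z_R\le m$. Now apply (3.4) and (3.5). ∎

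PROOF OF THEOREM 3.1. Dropping coordinates increases the probability of an orthant, so $\Phi(\mathbf Y)\ge\Psi(\mathbf X)\ge\Psi(\hat{\mathbf X})$. By Lemma 3.2, the event $\mathbf Y\in A$ therefore implies $I(\hat{\mathbf X})\ge L-C(m+L)/\sqrt m$. For $m>81$, Lemma 3.1 and Markov's inequality give (3.1). For $m\le81$, (3.1) is trivial once $C\ge9$.

For (ii) let $L=an$, $r=\lfloor\sqrt L\rfloor$ and $\beta=n!/((n-r)!\,n^r)$, with $n$ so large that $1\le r\le n$. Since $r^2\le an$, $\beta$ stays bounded away from zero. Define the lower set
$$A_n=\Big\{\mathbf y:\ nF(y_j)\le1\text{ for }j\le r,\ \ \prod_{j\le r}nF(y_j)\le e^{-L}\Big\}.$$
A union bound over the choice of the $r$ smallest observations gives $\Phi(\mathbf y)\le\beta\prod_{j\le r}nF(y_j)$. Hence $q_n(A_n)\le\beta e^{-L}$.

On $0<u_1<\dots<u_r<1$, the vector $(nF(Y_1),\dots,nF(Y_r))$ has density $\beta(1-u_r/n)^{n-r}\ge\beta/e$. Therefore
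$$P(\mathbf Y\in A_n)\ge\frac{\beta}{e\,r!}\,P(G_r\ge L)\ge\beta e^{-L}\frac{L^{r-1}}{e\,r!\,(r-1)!}.$$
By Stirling's formula the logarithm of the last fraction is $2\sqrt L-O(\log L)$. Finally, this lower bound and (3.1) force $q_n(A_n)\ge e^{-an-o(n)}$. ∎

## 4. Applications.

We return to partial sums of i.i.d. steps with an arbitrary distribution.

EXAMPLE (a). Monotone statistics of a random walk. Let $T$ be a Borel function which is nondecreasing in each coordinate. Examples are the maximum of the partial sums, any of their quantiles, and the time spent above a boundary. Suppose that
$$e^{-L}=\sup\{P(S_1\le x_1,\dots,S_k\le x_k):T(\mathbf x)\le t\}>0 .$$
Since $\{T\le t\}$ is a lower set, (1.4) gives
$$0\le\log P(T(\mathbf S)\le t)+L\le2\sqrt{Lh_k}+\log2 .$$
For $k=n$ and $L=O(n)$, the logarithm of the lower tail of every such statistic is thus within $O(\sqrt{n\log n})$ of the logarithm of a single boundary noncrossing probability. The estimate is uniform in $F$ and $T$.

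EXAMPLE (b). A walk below a random wall. Let $S$ and $S'$ be independent infinite walks with the same step distribution, and put
$$\Phi_k=P(S_j'\le S_j\text{ for all }j\le k\mid S).$$
This is $\Phi(\mathbf S)$ in dimension $k$. By (1.4), for each $\varepsilon>0$ the probabilities $P(\Phi_k\le k^{-1-\varepsilon})$ are summable along $k=2^i$. Since $\Phi_k$ is nonincreasing in $k$, the Borel–Cantelli lemma gives
$$\limsup_{k\to\infty}\frac{-\log\Phi_k}{\log k}\le1\quad\text{a.s.}\tag{4.1}$$

The constant $1$ cannot be lowered for all $F$. Take the step distribution of Theorem 1.3(ii) and $n=\lceil\log k\rceil$. By (2.1) and (2.8), $N'/n\to1$ in probability. The right side of (2.6) is then $(1+o(1))n$ in probability, and so $P(\Phi_k\le k^{-a})\to1$ for every $a<1$.

For standard normal steps and $x>0$, Mallein and Miłoś (2018, Theorems 1.1 and 1.9) proved that almost surely
$$P(x+S_j'\ge S_j\text{ for all }j\le k,\ S'_k>S_k\mid S)=k^{-\kappa+o(1)}.$$
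Here $\kappa$, their $\gamma(1)$, is also the exponent for a Brownian motion above an independent frozen copy, and they showed that $\kappa>\frac12$. Applying (4.1) to $-S$ and $-S'$ shows that $\kappa\le1$.
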